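\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\PFA}{\mathrm{PFA}}

\begin{document}

\title{Optimal Detection of a Change with Unknown Propagation Pattern in Sensor Networks of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change reaches $L$ sensors in an unknown order, and its first occurrence must be detected with false alarm probability at most $\alpha$. Kurt and Wang showed that a test running $L!$ charts is first-order optimal as $\alpha\to0$, provided that $L$ is fixed, the propagation delays have a known geometric law, and the Kullback-Leibler (K-L) divergence exceeds a bound that grows like $\log L$. This paper determines the first-order optimal delay uniformly in the number of sensors, the rate of the change, and the entire vector of propagation delays. The answer is an explicit formula, valid whenever the post- and pre-change densities have a finite chi-square divergence. One test attains it for every vector of delays, using $O(L\log L)$ operations per step and no propagation model. In the model of Kurt and Wang, an unknown pattern is free to first order if and only if $\log L=o(\sqrt{|\log\alpha|})$. The formula also gives sharp delays for fast and for exponential spreading. Finally, once $L\ge|\log\alpha|^7$, the multichart test with any admissible threshold is shown to be asymptotically no better than ignoring the measurements.
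\end{abstract}

\section{Introduction}

A crack, a contaminant or an infection reaches the sensors of a network at different times, in an order that is seldom known beforehand. In a small network this uncertainty matters little, since all sensors are affected long before a reliable alarm can be raised. In a large network the alarm should come while most sensors are still unaffected. The detector must then find the informative sensors among many uninformative ones, and its delay depends on the size of the network and on how the change spreads. This paper determines that dependence.

\subsection{Literature Survey on Multi-Sensor Change Detection}

Raghavan and Veeravalli \cite{RV} studied a Bayesian model in which the first change time is geometric with parameter $\rho$, the gaps between successive sensors are geometric with parameter $\lambda$, and the order of the sensors is known. Kurt and Wang \cite{KW} let the order, or \emph{pattern}, be unknown. Their multichart test runs the test of \cite{RV} for each of the $L!$ patterns. Let $D$ be the K-L divergence between the post- and pre-change densities. Their main result \cite[Proposition 5]{KW} states that, for fixed $L,\rho,\lambda$ satisfying
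\begin{equation}\label{eq:KWcond}
\log\big(1-\rho+(L-1)(1-\lambda)\big)<D<\infty,
\end{equation}
the multichart test is first-order optimal as $\alpha\to0$,\footnote{The threshold in \cite{KW} gives each chart the level $\alpha$. Raising it by $\log L!$ guarantees this level for the multichart test itself, at no first-order cost when $L$ is fixed.} with delay
\begin{equation}\label{eq:KWdelay}
\frac{|\log\alpha|}{LD+|\log(1-\rho)|}\,(1+o(1)).
\end{equation}
For given densities and $\lambda<1$, condition \eqref{eq:KWcond} fails in every sufficiently large network.

For a fixed network there is a well-developed theory. It includes the general results of \cite{Lai,TV}, Bayesian detection of radially spreading events \cite{HNK}, minimax detection under transient dynamics and dynamic network events \cite{ZFV,ZVLT}, and second-order optimality for an unknown affected subset \cite{FS}. In that regime the cost of locating the affected sensors does not appear in the leading term.

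For many sensors, scalable tests were proposed in \cite{Mei,XS,LZM}. The closest optimality result is due to Chan \cite{Chan}. Under an average run length constraint, he treated a simultaneous normal mean shift in a sparse set of streams, with power-law relations between the parameters. He found a domain in which the delay is logarithmic in the number of streams, with a constant extending that of sparse mixture detection \cite{Ingster,DJ}. Related results for simultaneous changes are in \cite{Huang,GKX}, and fixed-sample detection boundaries for general distributions are in \cite{CW,Kotekal}. Staggered changes are examined in \cite{Chan} by simulation. To our knowledge, the optimal delay for a general propagating change in a growing network has not been determined.

\subsection{Contributions}

Our main result, Proposition 2, gives the optimal delay up to a factor $1\pm\epsilon$ and an additive constant. The bounds are uniform in $L$, in $\rho$, and in the propagation delays, which may be arbitrary and even infinite. The lower bound applies to tests that know these delays. The upper bound is attained by one test that does not know them and costs $O(L\log L)$ operations per step. For fixed $L$, we recover \eqref{eq:KWdelay} with \eqref{eq:KWcond} replaced by $0<D<\infty$. For growing $L$, we obtain the optimal delay in the model of \cite{KW} at every growth rate (Corollary 2), and under fast or exponential spreading (Corollary 3). Proposition 3 shows that the multichart test cannot achieve these delays.

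Several tools are borrowed. Sums of soft-thresholded CUSUM statistics were proposed in \cite{LZM}, and counting exceedances at many levels is the idea of higher criticism \cite{DJ}. The change of measure and the division of time into blocks follow \cite{Lai,TV}. Hiding one signal in each of several disjoint groups is a familiar device in sparse estimation \cite{Johnstone}. Our lower bound adapts the size of each group to the time at which its sensor is affected, and this is what allows arbitrary delays.

\subsection{Organization}

Sec.~\ref{sec:model} formulates the problem and Sec.~\ref{sec:test} defines the test. Sec.~\ref{sec:opt} states the main result and its consequences. Sec.~\ref{sec:multi} treats the multichart test, and Sec.~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Change Propagation Model}

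Sensor $\ell\in\{1,\dots,L\}$ observes $z_{k,\ell}$ at times $k\ge1$. The first change occurs at a time $\Gamma$ with $\PP(\Gamma=k)=\rho(1-\rho)^{k-1}$, where $0<\rho<1$. The propagation is described by a permutation $\Pi=[\pi_1,\dots,\pi_L]$ and a \emph{profile}
\[
g=(g_1,\dots,g_L),\qquad 0=g_1\le g_2\le\dots\le g_L,\qquad g_i\in\{0,1,\dots,\infty\}.
\]
Given $\Gamma$, all observations are independent. The density of $z_{k,\pi_i}$ is $f_0$ for $k<\Gamma+g_i$ and $f_1$ for $k\ge\Gamma+g_i$. We write $\PP_{\Pi,g}$ for this law, $\overline{\PP}_g$ for its average over the $L!$ patterns, and $\PP_\infty$ for the law with no change. A random profile is always taken independent of $\Gamma$, with a law that does not depend on $\Pi$. In the \emph{joint-geometric model} of \cite{RV,KW}, the gaps $g_{i+1}-g_i$ are independent and equal $j\ge0$ with probability $\lambda(1-\lambda)^j$.

Let $X=\log(f_1(z)/f_0(z))$, and let $S_s$ be a sum of $s$ independent copies of $X$. Under $\PP_0$ and $\PP_1$, the density of $z$ is $f_0$ and $f_1$, respectively. We assume throughout that $D\triangleq\EE_1X\in(0,\infty)$, and define
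\[
\psi(\theta)\triangleq\log\EE_1e^{\theta X},\qquad p_j(s,c)\triangleq\PP_j(S_s\ge c),\quad j=0,1.
\]
Jensen's inequality gives $\psi(\theta)\ge\theta D$. Some results also assume
\begin{equation}\label{eq:chi}
\psi(1)=\log\int f_1^2/f_0<\infty,
\end{equation}
that is, a finite chi-square divergence. Since $\EE_1e^{-X}\le1$, condition \eqref{eq:chi} makes the convex function $\psi$ smooth on $(-1,1)$ and continuous on $[0,1]$, with $\psi(0)=0$ and $\psi'(0)=D$.

\subsection{Sensor Network Models}

We work in the centralized setting, where the fusion center sees every measurement. If all sensors apply the same fixed finite quantizer, the results apply with $f_0,f_1$ replaced by the laws of the messages. In that case \eqref{eq:chi} follows from $D<\infty$.

\subsection{Problem Formulation}

Put
\[
b\triangleq|\log\alpha|,\qquad \beta\triangleq\log\frac1{\rho\alpha},\qquad r\triangleq|\log(1-\rho)|.
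\]
The false alarm probability of a stopping time $\tau$ is
\begin{equation}\label{eq:pfa}
\PFA(\tau)=\PP_{\Pi,g}(\tau<\Gamma)=\sum_k(1-\rho)^k\,\PP_\infty(\tau=k)=\EE_\infty e^{-r\tau},
\end{equation}
which depends on neither $\Pi$ nor $g$. Let $\Lambda_\alpha\triangleq\{\tau:\PFA(\tau)\le\alpha\}$. The average detection delay is $\ADD_{\Pi,g}(\tau)\triangleq\EE_{\Pi,g}(\tau-\Gamma)^+$, and $\overline{\ADD}_g(\tau)$ is its average over the patterns. For a given law of $g$, possibly a point mass, the optimal delays with unknown and known pattern are
\[
\ADD^*\triangleq\inf_{\tau\in\Lambda_\alpha}\max_\Pi\EE\big[\ADD_{\Pi,g}(\tau)\big],\qquad
\ADD_0^*\triangleq\inf_{\tau\in\Lambda_\alpha}\EE\big[\ADD_{\Pi,g}(\tau)\big],
\]
where $\EE$ averages over $g$. By symmetry, $\ADD_0^*$ is the same for all $\Pi$.

\section{A Test Based on Local Statistics}\label{sec:test}

Let $X_{k,\ell}$ be the log-likelihood ratio of $z_{k,\ell}$, and let $S_{k,\ell}(s)\triangleq\sum_{j=k-s+1}^kX_{j,\ell}$. The local CUSUM statistic is
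\[
C_{k,\ell}\triangleq\max_{0\le s\le k}S_{k,\ell}(s)=(C_{k-1,\ell}+X_{k,\ell})^+,\qquad C_{0,\ell}=0.
\]
For integers $c$ and $s$, the fusion center computes
\begin{align*}
U_k(c)&\triangleq\sum_{\ell=1}^L(C_{k,\ell}-c)^+,&&0\le c\le\lceil\log L\rceil,\\
Q_k(s,c)&\triangleq\#\{\ell:S_{k,\ell}(s)\ge c\},&&1\le c\le\log L,\quad1\le s\le\min\{k,D^{-1}\log L\}.
\end{align*}
Set $K\triangleq\lceil r^{-1}\log(3/\alpha)\rceil$ and $h\triangleq\beta+\log(3\log(3/\alpha))$. The proposed test $\nu^*$ stops at the first $k\ge1$ such that $k=K$, or one of the inequalities
\begin{align}
\sqrt{U_k(c)}&\ge\sqrt{Le^{-c}}+\sqrt{\big(h-rk+2\log(c+2)\big)^+},\label{eq:ruleU}\\
\sqrt{Q_k(s,c)}&\ge\sqrt{Lp_0(s,c)}+\sqrt{h+2\log\big((s+1)(c+1)\big)}\label{eq:ruleQ}
\end{align}
holds for some $c$ or $(s,c)$ in the above ranges. Rule \eqref{eq:ruleU} collects strong evidence from sensors affected at different times. Rule \eqref{eq:ruleQ} detects many affected sensors before a typical one stands out.

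The numbers $p_0(s,c)$ are tabulated offline. For each $s$, one histogram of the integer parts of the $L$ window sums gives all the counts $Q_k(s,c)$. For given densities, the test therefore needs $O(L\log L)$ memory and $O(L\log L)$ operations per step.

\textbf{Proposition 1:} For all $\alpha,\rho\in(0,1)$ and $L\ge1$, we have $\nu^*\in\Lambda_\alpha$.

\begin{proof}
Let $Y_1,\dots,Y_L\ge0$ be independent, with $\EE e^{\theta Y_\ell}\le1+p\theta/(1-\theta)$ for $0<\theta<1$, and put $\mu=Lp$. For $x,\mu>0$, Chernoff's bound with $\theta=\sqrt x/(\sqrt x+\sqrt\mu)$ gives
\begin{equation}\label{eq:tail}
\PP\Big(\sum_\ell Y_\ell\ge(\sqrt\mu+\sqrt x)^2\Big)\le\exp\Big(\frac{\mu\theta}{1-\theta}-\theta(\sqrt\mu+\sqrt x)^2\Big)=e^{-x}.
\end{equation}
The bound $e^{-x}$ is trivial if $x=0$ or $\mu=0$.

Bernoulli($p$) variables satisfy the hypothesis, since $e^\theta\le1/(1-\theta)$. Under $\PP_\infty$, the sequence $e^{S_{k,\ell}(s)}$ is a nonnegative martingale in $s$ with mean one, so the maximal inequality gives
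\begin{equation}\label{eq:ville}
\PP_\infty(C_{k,\ell}\ge y)\le e^{-y}.
\end{equation}
Integrating this tail shows that $(C_{k,\ell}-c)^+$ satisfies the hypothesis with $p=e^{-c}$.

By \eqref{eq:tail} and $\sum_{j\ge2}j^{-2}<1$, each of the two rules fires at time $k$ with $\PP_\infty$-probability at most $e^{rk-h}$. Since $r\ge\rho$, we have $(K-1)e^{-h}\le\alpha/3$. Hence \eqref{eq:pfa} gives $\PFA(\nu^*)\le e^{-rK}+2(K-1)e^{-h}\le\alpha$.
\end{proof}

\section{Asymptotic Optimality}\label{sec:opt}

\subsection{Arbitrary Propagation Delays}

For $1\le n\le L$, define
\begin{equation}\label{eq:w}
u_n\triangleq\log\frac Ln,\qquad v_n\triangleq\Big(\log\frac n\beta\Big)^+,\qquad
w_n\triangleq\sup_{0<\theta\le1}\frac{(\theta u_n-v_n)^+}{\psi(\theta)}.
\end{equation}
We use $w_n$ only under \eqref{eq:chi}. Then $w_n\le u_n/D$, with equality when $n\le\beta$. Next, define
\[
t_n^0\triangleq\frac{\beta+D\sum_{i\le n}g_i}{nD+r},\qquad
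t_n\triangleq\frac{\beta+nu_n+D\sum_{i\le n}g_i}{nD+r},
\]
and let $T_0\triangleq\min\{b/r,\min_nt_n^0\}$ and $T_1\triangleq\min\{b/r,\min_nt_n\}$. Note that $T_0\le T_1\le T_0+D^{-1}\log L$. The optimal delay is given by
\begin{equation}\label{eq:T}
T\triangleq\min\Big\{\frac br,\ \ \min_{1\le n\le L}t_n,\ \ \min_{\beta\le n\le L}(g_n+w_n)\Big\},
\end{equation}
where an empty minimum is $\infty$.

The three terms correspond to three ways of reaching a decision. The first relies on the prior alone. The second accumulates the information of the first $n$ affected sensors and pays $n\log(L/n)$ for locating them. The third waits until $n$ sensors are affected, and then until enough of them show atypically large likelihood ratios.

\textbf{Proposition 2 (Main result):} Let $0<D<\infty$ and $\epsilon\in(0,1)$. There are $\alpha_0>0$ and $A<\infty$, depending only on $f_0,f_1,\epsilon$, such that the following statements hold for all $\alpha\le\alpha_0$, $\rho\in(0,1)$ and $L\ge1$, every profile $g$, every pattern $\Pi$, and every $\tau\in\Lambda_\alpha$.

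(a) Without further assumptions,
\[
\ADD_{\Pi,g}(\tau)\ge(1-\epsilon)T_0-A,\qquad \ADD_{\Pi,g}(\nu^*)\le(1+\epsilon)T_1+A.
\]

(b) If \eqref{eq:chi} holds, then
\[
\overline{\ADD}_g(\tau)\ge(1-\epsilon)T-A,\qquad \ADD_{\Pi,g}(\nu^*)\le(1+\epsilon)T+A.
\]

\begin{proof}
See Appendices \ref{app:upper} and \ref{app:lower}.
\end{proof}

The constants do not depend on $g$, so the bounds can be averaged over any law of the profile. Write $\ADD(\nu^*)=\EE[\ADD_{\Pi,g}(\nu^*)]$, which by symmetry does not depend on $\Pi$.

\textbf{Corollary 1:} Let $\alpha\to0$, while $L$, $\rho$ and the law of $g$ vary arbitrarily.

(a) If $\EE T_0\to\infty$, then $\ADD_0^*\sim\EE T_0$. If also $\log L=o(\EE T_0)$, then $\ADD^*\sim\ADD(\nu^*)\sim\EE T_0$.

(b) If \eqref{eq:chi} holds and $\EE T\to\infty$, then $\ADD^*\sim\ADD(\nu^*)\sim\EE T$.

\begin{proof}
Averaging Proposition 2 over $g$ gives everything except the upper bound on $\ADD_0^*$. When $\Pi$ is known, run for each $n$ a copy of $\nu^*$ on the sensors $\pi_1,\dots,\pi_n$ at level $\alpha/(n(n+1))$, and stop at the first alarm. This test belongs to $\Lambda_\alpha$. The value of $T_1$ for copy $n$ is at most $t_n^0+\log(n(n+1))/(nD)\le t_n^0+1/D$. For the first copy it is also at most $(b+\log2)/r$. Now apply Proposition 2-(a) to each copy.
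\end{proof}

\textit{Remark 1:} In the joint-geometric model with fixed $L$, $\rho$ and $\lambda\in(0,1]$, we have $\EE T_0=b/(LD+r)+O(1)$. Thus $\nu^*$ attains the optimal delay \eqref{eq:KWdelay} whenever $0<D<\infty$, without \eqref{eq:KWcond}, without \eqref{eq:chi}, and without knowledge of $\lambda$.

\subsection{The Joint-Geometric Model}

For fixed $\lambda$, the optimal delay has a simple form at every network size.

\textbf{Corollary 2:} Consider the joint-geometric model with fixed $\rho,\lambda\in(0,1)$. Let $\alpha\to0$, with $L=L(\alpha)$ arbitrary. Put $\kappa\triangleq(1-\lambda)/\lambda$ and
\[
d\triangleq\min_{1\le n\le L}\Big\{\frac b{nD+r}+\frac{\kappa n}2\Big\}.
\]
Then $\ADD_0^*\sim d$. If \eqref{eq:chi} holds, or if $\log L=o(\sqrt b)$, then
\begin{equation}\label{eq:geo}
\ADD^*\sim\ADD(\nu^*)\sim\min\Big\{\frac br,\ d+\frac{\log L}D\Big\}.
\end{equation}

\begin{proof}
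See Appendix \ref{app:geo}.
\end{proof}

Under \eqref{eq:chi}, formula \eqref{eq:geo} has two transitions. First, $d\sim b/(LD+r)$ if and only if $L=o(\sqrt b)$, so this is the exact range of validity of \eqref{eq:KWdelay}. When $L/\sqrt b\to\infty$, we have instead $d\sim\sqrt{2\kappa b/D}$. Second, $\ADD^*\sim\ADD_0^*$ if and only if $\log L=o(\sqrt b)$. In larger networks the unknown pattern adds $D^{-1}\log L$ to the delay, until the limit $b/r$ is reached.

\subsection{Fast Propagation}

When the change spreads quickly, the last term of \eqref{eq:T} determines the delay. Define
\[
\omega(x)\triangleq\sup_{0<\theta\le1}\frac{(\theta(1-x)-x)^+}{\psi(\theta)},\qquad0\le x\le1.
\]

\textbf{Corollary 3:} Assume \eqref{eq:chi} and fix $\rho$. Let $\alpha\to0$ with $\log b=o(\log L)$ and $\log L=o(b)$.

(a) In the joint-geometric model with $\lambda=1-L^{-\zeta}$ and fixed $\zeta\in(0,1/2)$,
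\[
\ADD^*\sim\ADD(\nu^*)\sim\omega(\zeta)\log L.
\]

(b) For exponential spreading at a fixed rate $\gamma>0$, that is, $g_n=\lfloor\gamma^{-1}\log n\rfloor$,
\[
\ADD^*\sim\ADD(\nu^*)\sim\min_{0\le x\le1}\Big\{\frac x\gamma+\omega(x)\Big\}\log L.
\]

(c) For a normal mean shift, $D\omega(x)$ equals $(1-\sqrt x)^2$ for $x\le1/4$ and $(1/2-x)^+$ for $x\ge1/4$. The delay in (b) is then asymptotic to
\[
\frac{\log L}{\gamma+\min\{\gamma,D\}}.
\]

\begin{proof}
See Appendix \ref{app:fast}.
\end{proof}

The function $D\omega$ in (c) is the Ingster-Donoho-Jin boundary, as in Chan's result for simultaneous changes \cite{Chan}.

\textit{Remark 2:} In a fixed network the quantizer should maximize the K-L divergence \cite{KW}. This rule can fail in a large one. For a finite alphabet, put $u=1-\zeta$ and $v=\zeta$. On $[v/u,1]$, the derivative of $(\theta u-v)/\psi(\theta)$ has the sign of $u\psi(\theta)-(\theta u-v)\psi'(\theta)\ge Dv-(u-v)\psi'(1)$. This is positive for $\zeta$ close to $1/2$. Then $\omega(\zeta)=(1-2\zeta)/\log(1+\chi^2)$, where $\chi^2$ is the chi-square divergence of the message laws. For $\mathcal N(0,1)$ against $\mathcal N(1,1)$, the K-L optimal binary threshold $0.7942$ of \cite{KW} gives $\chi^2\approx0.81$. The threshold $1.5$ gives $\chi^2\approx0.94$, and hence a smaller first-order delay in this regime.

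\section{The Multichart Test in Large Networks}\label{sec:multi}

Unrolling the recursion of \cite{KW}, the multichart statistic is
\begin{equation}\label{eq:M}
M_k=\log\max_\Pi\sum_{\mathbf n}\frac{P(\mathbf n)}{\rho(1-\rho)^k}\exp\Big(\sum_{s=1}^k\sum_{i\le n_s}X_{s,\pi_i}\Big).
\end{equation}
The sum is over $0\le n_1\le\dots\le n_k\le L$ with $n_k\ge1$. Here $P(\mathbf n)$ is the prior probability that exactly $n_s$ sensors are affected at time $s$, for each $s\le k$. The test with threshold $\beta'$ is $\nu_{\min}(\beta')\triangleq\inf\{k\ge1:M_k\ge\beta'\}$. In a large network, the maximum in \eqref{eq:M} collects noise from a positive fraction of all sensors, and its fluctuations hide the change.

\textbf{Proposition 3:} Consider the joint-geometric model with fixed $\rho,\lambda\in(0,1)$ and $0<D<\infty$. Let $\alpha\to0$ with $L\ge b^7$. For any thresholds $\beta'$ such that $\nu_{\min}(\beta')\in\Lambda_\alpha$, and any patterns $\Pi$,
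\[
\EE\big[\ADD_{\Pi,g}(\nu_{\min}(\beta'))\big]\ge(1-o(1))\,\frac br.
\]

\begin{proof}
See Appendix \ref{app:multi}.
\end{proof}

The deterministic rule $\tau=\lceil b/r\rceil$ belongs to $\Lambda_\alpha$ and already has delay at most $b/r$. For $L=\lceil b^7\rceil$, the delay of $\nu^*$ is asymptotic to $\sqrt{2\kappa b/D}$. The multichart test is therefore slower by an unbounded factor. We have not tried to optimize the exponent $7$.

\section{Concluding Remarks}\label{sec:conc}

Formula \eqref{eq:T} gives the first-order optimal delay under an unknown pattern for every network size and every profile, and one test of nearly linear cost attains it. The result has three limitations. The sensors are identical, with known densities. The additive constant is not evaluated, so bounded delays are not identified exactly. Without \eqref{eq:chi}, we prove only the bounds of Proposition 2-(a), which match when $\log L$ is small compared with the delay.

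\appendix

In Appendices \ref{app:upper} and \ref{app:lower}, we fix $\epsilon\in(0,1/5)$. All constants depend only on $f_0,f_1,\epsilon$, and $b\ge1$ is assumed to exceed such a constant. We obtain factors $1\pm O(\epsilon)$, which suffices after rescaling $\epsilon$. By the law of large numbers in $L^1$,
\begin{equation}\label{eq:lln}
\xi(t)\triangleq\max_{1\le a\le t}\EE_1|S_a-aD|=o(t).
\end{equation}

\subsection{Proof of Proposition 2: Upper Bounds}\label{app:upper}

\begin{proof}[Proof of the upper bound in (a)]
If $T_1=b/r$, then $(\nu^*-\Gamma)^+\le K-1\le(b+\log3)/r\le(1+\epsilon)T_1$. Otherwise, choose $n$ with $T_1=t_n$. We claim that
\begin{equation}\label{eq:active}
Dg_n+u_n\le DT_1+1.
\end{equation}
For $n=1$, this follows from $(D+r)T_1=\beta+u_1$ and $rT_1\le\beta$. For $n\ge2$, clear denominators in $T_1=t_n$ and $T_1\le t_{n-1}$, and subtract. This gives $DT_1\ge Dg_n+nu_n-(n-1)u_{n-1}\ge Dg_n+u_n-1$.

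For a large constant $A_1>1/D$, put
\[
c=\lceil u_n\rceil,\qquad t=\lceil(1+\epsilon)T_1+A_1\rceil,\qquad\Delta=t-T_1,\qquad H=\beta-rT_1.
\]
Then $Le^{-c}\le n$, $\Delta\ge\epsilon T_1+A_1$ and $t\le2\Delta/\epsilon$. By \eqref{eq:active}, $c\le DT_1+2$ and $g_n<t$. The identity $T_1=t_n$ gives
\[
0\le H=\sum_{i\le n}\big(D(T_1-g_i)-u_n\big)\le nDT_1.
\]

At the times $k_j=\Gamma+jt-1$, $j\ge1$, we have
\[
U_{k_j}(c)\ge Z_j\triangleq\sum_{i\le n}\big(S_{k_j,\pi_i}(t-g_i)-c\big).
\]
The $Z_j$ use post-change observations from disjoint time blocks, so they are i.i.d.\ given $\Gamma$. Their mean is at least $H+nD\Delta-n$, and their mean absolute deviation is at most $n\xi(t)$. By Markov's inequality and \eqref{eq:lln}, for large $A_1$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:Z}
Z_j\ge H+n\big(D\Delta-1-\xi(t)/\epsilon\big)\ge H+nD\Delta/2.
\end{equation}

Let $\delta=\epsilon/12$. For large $b$, we have $h\le(1+\delta)\beta$. Since $k_j\ge t\ge(1+\delta)T_1$, it follows that $h-rk_j\le(1+\delta)H$. The square of the right side of \eqref{eq:ruleU} at time $k_j$ is therefore at most
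\begin{align*}
&(1+1/\delta)n+(1+\delta)\big[(1+\delta)H+2\log(DT_1+4)\big]\\
&\qquad\le H+3\delta nDT_1+n\big[1+1/\delta+4\log(DT_1+4)\big].
\end{align*}
Each of the last two terms is at most $nD\Delta/4$ when $A_1$ is large. So \eqref{eq:Z} implies $\nu^*\le k_j$. Hence $\PP_{\Pi,g}(\nu^*>k_j)\le\epsilon^j$, and $\ADD_{\Pi,g}(\nu^*)\le t/(1-\epsilon)$.
\end{proof}

For part (b), we need a large deviation bound that is uniform in $L$, $n$ and $\beta$.

\textbf{Lemma 1:} Assume \eqref{eq:chi}. There are positive constants $\eta,A_0,s_0$ with the following property. If an integer $s\ge s_0$ satisfies $s\ge(1+\epsilon)w_n$ and $u_n>(1+\epsilon)Ds$, then some integer $c$ with $1\le c\le\min\{u_n,A_0s\}$ satisfies
\[
p_1(s,c)\,e^{c-u_n+v_n}\ge e^{\eta s}.
\]

\begin{proof}
Drop the index $n$. Choose $\theta_0\in(0,1/2)$ with $\psi'(\theta_0)\le(1+\epsilon)D$, and put $\eta=\epsilon D\theta_0/6$. Choose $\theta_1\in(1/2,1)$ with $\psi(\theta_1)\ge\psi(1)-\eta$. Let $A_0=\psi'(\theta_1)$ and $\sigma^2=1+\max_{[0,\theta_1]}\psi''$. Since $s-w\ge\epsilon s/2$, definition \eqref{eq:w} gives
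\begin{equation}\label{eq:gain}
v-\theta u+s\psi(\theta)\ge(s-w)\psi(\theta)\ge3\eta s,\qquad\theta_0\le\theta\le1.
\end{equation}

If $u\le A_0s$, choose $\theta\in[\theta_0,\theta_1]$ with $s\psi'(\theta)=u$. Otherwise, take $\theta=\theta_1$. In both cases $m\triangleq s\psi'(\theta)$ lies between $Ds$ and $\min\{u,A_0s\}$, and
\begin{equation}\label{eq:gain2}
v-u+s\psi(\theta)+(1-\theta)m\ge2\eta s.
\end{equation}
In the first case, this follows from \eqref{eq:gain} at $\theta$. In the second, it follows from \eqref{eq:gain} at $1$ and the choice of $\theta_1$.

Under the law with density $e^{\theta S_s-s\psi(\theta)}$ with respect to $\PP_1$, the sum $S_s$ has mean $m$ and variance at most $\sigma^2s$. It therefore lies within $\sigma\sqrt{2s}$ of $m$ with probability at least $1/2$. Take $c=\lfloor m-\sigma\sqrt{2s}\rfloor$, which is at least $1$ for large $s$. Changing back to $\PP_1$ gives
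\[
p_1(s,c)\ge\tfrac12\exp\big(s\psi(\theta)-\theta m-\sigma\sqrt{2s}\big).
\]
By \eqref{eq:gain2}, $p_1(s,c)e^{c-u+v}\ge\frac12\exp(2\eta s-2\sigma\sqrt{2s}-1)$, which exceeds $e^{\eta s}$ for large $s$.
\end{proof}

\begin{proof}[Proof of the upper bound in (b)]
In view of (a), it suffices to bound the delay by $(1+O(\epsilon))(g_n+w_n)$ plus a constant, for each $n\ge\beta$ with $g_n<\infty$. Let $s=\lceil(1+\epsilon)w_n+A_2\rceil$, where $A_2\ge s_0$ is a large constant. If $u_n\le(1+\epsilon)Ds$, then $T_1\le t_n\le1/D+(1+\epsilon)s+g_n$, and (a) gives the claim.

Otherwise, take $c$ from Lemma 1. Since $s<u_n/D$ and $c\le u_n$, the test uses the pair $(s,c)$ at all times $k\ge s$. Write $p_j=p_j(s,c)$, $\mu=Lp_0$, $y=np_1$ and $F=\beta e^{\eta s}$. A change of measure gives $p_0\le e^{-c}p_1\le p_1/2$. Since $n=\beta e^{v_n}$, Lemma 1 says that $ye^{c-u_n}\ge F$. Consequently,
\[
y\ge F,\qquad\mu\le ye^{u_n-c}\le y^2/F.
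\]
We have $h\le2\beta$ and $c\le A_0s$. So for large $A_2$, the quantity $x=h+2\log((s+1)(c+1))$ is at most $F/100$, and $32/F\le\epsilon$. The square of the right side of \eqref{eq:ruleQ} is then
\[
\mu+2\sqrt{\mu x}+x\le\mu+y/5+y/100\le\mu+y/4.
\]

Consider the times $k_j=\Gamma+g_n+js-1$, $j\ge1$. The counts $Q_{k_j}(s,c)$ are independent given $\Gamma$. Each of $\pi_1,\dots,\pi_n$ is counted with probability $p_1$. Every other sensor is counted with probability at least $p_0$, because a likelihood ratio is stochastically larger under $\PP_1$ than under $\PP_0$. Each count thus dominates a sum of independent Binomial$(n,p_1)$ and Binomial$(L-n,p_0)$ variables. This sum has mean at least $\mu+y/2$ and variance at most $\mu+y\le2y^2/F$. By Chebyshev's inequality, \eqref{eq:ruleQ} fails at time $k_j$ with probability at most $32/F\le\epsilon$. Hence $\ADD_{\Pi,g}(\nu^*)\le g_n+s/(1-\epsilon)$.
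\end{proof}

\subsection{Proof of Proposition 2: Lower Bounds}\label{app:lower}

The next lemma replaces the mixture over $L!$ patterns by a sum of independent variables.

\textbf{Lemma 2:} Let $t\ge1$ be an integer. Put $N=\#\{i:g_i<t\}$, $a_i=t-g_i$ for $i\le N$, and $B=\max\{b,\beta-\log t\}$. Let $q_1,\dots,q_N$ be positive integers with $\sum_iq_i\le L$, and set
\[
W=\sum_{i\le N}\log\big(1+e^{S^{(i)}}/q_i\big),
\]
where the $S^{(i)}$ are independent and $S^{(i)}$ has the $\PP_1$-law of $S_{a_i}$. Then, for all $\tau\in\Lambda_\alpha$ and all real $y$,
\begin{equation}\label{eq:converse}
\overline{\PP}_g(\tau<\Gamma+t)\le\alpha+\epsilon+\PP(W>y)+\epsilon^{-1}e^{y+rt-B}.
\end{equation}
If every $q_i=1$, the same bound holds under $\PP_{\Pi,g}$ for each $\Pi$.

\begin{proof}
Choose disjoint sets of sensors $\mathcal A_1,\dots,\mathcal A_N$ of sizes $q_1,\dots,q_N$ uniformly at random. Choose each $\pi_i$ uniformly in $\mathcal A_i$, independently, and order the remaining $L-N$ sensors uniformly. By symmetry, the resulting pattern is uniform. It suffices to prove \eqref{eq:converse} under the conditional law $\PP'$ given the sets. This also proves the last assertion, because singleton sets determine $\pi_1,\dots,\pi_N$, and no other sensor is affected before time $\Gamma+t$.

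Under $\PP'$ and given $\Gamma=k$, the observations up to time $k+t-1$ have likelihood ratio
\[
R_k=\prod_{i\le N}\frac1{q_i}\sum_{\ell\in\mathcal A_i}e^{S_{k+t-1,\ell}(a_i)}
\]
with respect to $\PP_\infty$. Condition also on $\Pi$ and on the data of $\pi_1,\dots,\pi_N$, and identify $S^{(i)}$ with $S_{k+t-1,\pi_i}(a_i)$. The exponentials of the other sensors are independent with mean one. The conditional mean of $R_k$ is thus $\prod_i(q_i-1+e^{S^{(i)}})/q_i\le e^W$. Markov's inequality gives
\[
\PP'(R_k>e^y/\epsilon\mid\Gamma=k)\le\epsilon+\PP(W>y).
\]
A change of measure on the complementary event yields
\[
\PP'(k\le\tau<k+t\mid\Gamma=k)\le\epsilon+\PP(W>y)+\epsilon^{-1}e^y\,\PP_\infty(k\le\tau<k+t).
\]
Finally, summing the geometric weights and using \eqref{eq:pfa},
\begin{align*}
\sum_{k\ge1}\rho(1-\rho)^{k-1}\PP_\infty(k\le\tau<k+t)&\le\EE_\infty\big[(1-\rho)^{\tau-t}-(1-\rho)^\tau\big]\\
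&\le\alpha e^{rt}\min\{1,\rho t\}=e^{rt-B}.
\end{align*}
Adding $\PP'(\tau<\Gamma)\le\alpha$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in (b)]
We may assume that $T$ exceeds a large constant, since otherwise the claim holds with a large $A$. We apply Lemma 2 with $t=\lfloor(1-\epsilon)T\rfloor$.

\emph{Step 1: group sizes.} Let $m$ be the largest $n\le N$ such that
\begin{equation}\label{eq:early}
D(T-g_n)-u_n\ge\epsilon DT/2,
\end{equation}
with $m=0$ if there is none. Call the indices $i\le m$ \emph{early}, and give them $q_i=\lceil L/(4m)\rceil$. Call the indices $m<i\le N$ \emph{late}, and divide them into at most $t$ classes according to the value of $g_i$. In a class with largest index $n$, put $q_i=\lceil L/(4tn)\rceil$.

Such a class has at most $n$ members, so $\sum_iq_i\le N+L/2$. This is at most $L$ if $N\le L/2$. If $N>L/2$, then $u_N<\log2$ and $T-g_N\ge\epsilon T$, so $m=N$ for large $T$. In that case every $q_i=1$, and again $\sum_iq_i\le L$. Write $W=W_{\rm e}+W_{\rm l}$ for the early and late parts.

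\emph{Step 2: early sensors.} We show that
\begin{equation}\label{eq:We}
\PP\big(W_{\rm e}+rt>(1-\epsilon/2)B\big)\le\epsilon.
\end{equation}
If $m=0$, this holds because $rt\le(1-\epsilon)b$. Let $m\ge1$, and put $y_i=D(T-g_i)-u_m$ and $Y=\sum_{i\le m}y_i$. By \eqref{eq:early}, $\epsilon DT/2\le y_i\le DT$ for $i\le m$. Hence $Da_i-u_m\le y_i-\epsilon DT\le(1-\epsilon)y_i$. Since $1/q_i\le4e^{-u_m}$ and $\log(1+4e^x)\le\log5+x^+$, we obtain
\[
W_{\rm e}\le(1-\epsilon)Y+m\log5+\sum_{i\le m}|S^{(i)}-Da_i|.
\]
With probability at least $1-\epsilon$, the last sum is at most $m\xi(t)/\epsilon$. For large $T$, \eqref{eq:lln} gives
\[
m\big(\log5+\xi(t)/\epsilon+\log t\big)\le m\epsilon^2DT/4\le\epsilon Y/2.
\]
On that event, therefore, $W_{\rm e}\le(1-\epsilon/2)Y-\log t$. The inequality $T\le t_m$ says that $Y+rT\le\beta$. So $W_{\rm e}+rt\le(1-\epsilon/2)\beta-\log t\le(1-\epsilon/2)B$, which proves \eqref{eq:We}.

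\emph{Step 3: late sensors.} Consider a class with largest index $n$, and let $a=t-g_n$. Then
\begin{equation}\label{eq:late}
w_n\ge a+\epsilon T/2.
\end{equation}
For $n\ge\beta$, this follows from $T\le g_n+w_n$. For $n<\beta$, it follows from $w_n=u_n/D$ and the failure of \eqref{eq:early}.

Fix a constant $\theta_*\in(0,1)$ with $\psi(\theta_*)/\theta_*\le D/(1-\epsilon/8)$. Choose $\theta'\in(0,1]$ at which the ratio in \eqref{eq:w} is at least $(1-\epsilon/8)w_n$, and put $\theta=\max\{\theta',\theta_*\}$. If $\theta'<\theta_*$, then
\[
\frac{u_n-v_n/\theta_*}{\psi(\theta_*)/\theta_*}\ge(1-\epsilon/8)\frac{u_n-v_n/\theta'}D\ge(1-\epsilon/8)\frac{u_n-v_n/\theta'}{\psi(\theta')/\theta'}.
\]
In either case, \eqref{eq:late} and $a+\epsilon T/2\le T$ give
\[
\theta u_n-v_n\ge(1-\epsilon/4)w_n\psi(\theta)\ge(a+\epsilon T/4)\psi(\theta).
\]
Now use $\log(1+x)\le x^\theta/\theta$, $1/q_i\le4te^{-u_n}$ and $ne^{-v_n}\le\beta$. The expected contribution of the class to $W_{\rm l}$ is at most
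\[
\frac{4tn}{\theta_*}\,e^{a\psi(\theta)-\theta u_n}\le\frac{4t\beta}{\theta_*}\,e^{-\epsilon\theta_*DT/4}.
\]
There are at most $t$ classes, and $\beta\le B+\log t\le Bt$. Hence, for large $T$,
\[
\EE W_{\rm l}\le4\theta_*^{-1}T^3e^{-\epsilon\theta_*DT/4}\,B\le\epsilon^2B/4.
\]
Markov's inequality gives $\PP(W_{\rm l}>\epsilon B/4)\le\epsilon$.

\emph{Step 4: conclusion.} Take $y=(1-\epsilon/4)B-rt$. By Steps 2 and 3, $\PP(W>y)\le2\epsilon$. For large $b$, \eqref{eq:converse} gives
\[
\overline{\PP}_g(\tau<\Gamma+t)\le\alpha+3\epsilon+\epsilon^{-1}e^{-\epsilon b/4}\le4\epsilon.
\]
Therefore $\overline{\ADD}_g(\tau)\ge(1-4\epsilon)t\ge(1-5\epsilon)T-1$.
\end{proof}

\begin{proof}[Proof of the lower bound in (a)]
Again we may assume that $T_0$ is large. Apply Lemma 2 with a fixed $\Pi$, $t=\lfloor(1-\epsilon)T_0\rfloor$ and every $q_i=1$. The numbers $y_i=D(T_0-g_i)$, $i\le N$, lie in $[\epsilon DT_0,DT_0]$, and $T_0\le t_N^0$ gives $\sum_iy_i+rT_0\le\beta$. Step 2 thus applies to all of $W$, with $T,m,u_m$ replaced by $T_0,N,0$. Step 4 completes the proof. Neither step uses \eqref{eq:chi}.
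\end{proof}

\subsection{Proof of Corollary 2}\label{app:geo}

\begin{proof}
Let $\bar T$ be the right side of \eqref{eq:geo}. The arithmetic-geometric mean inequality gives $d\ge\sqrt{2\kappa b/D}-\kappa r/(2D)$. Also, $d=O(\sqrt b)$ when $L\ge b$. Since $\EE g_i=\kappa(i-1)$ and $\beta=b+O(1)$, taking the expectation of each $t_n^0$ and $t_n$ gives $\EE T_0\le d+O(1)$ and $\EE T_1\le\bar T+O(1)$.

Assume \eqref{eq:chi}, so that $T\le T_1$ is defined. Construct all the profiles from one infinite sequence of gaps, and fix a realization with $g_n/n\to\kappa$. By Fatou's lemma, $\EE T\sim\bar T$ will follow from $\liminf T/\bar T\ge1$. After passing to a subsequence, one of the following cases holds throughout.

(i) $T=b/r$. Then $T\ge\bar T$.

(ii) $T=t_n$ with $n\to\infty$. Since $n^{-1}\sum_{i\le n}g_i-D^{-1}\log n\sim\kappa n/2$,
\[
t_n\ge(1-o(1))\Big(\frac b{nD+r}+\frac{\kappa n}2+\frac{\log L}D\Big)\ge(1-o(1))\bar T.
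\]

(iii) $T=t_n$ with $n$ constant. Then $t_n=(b+n\log L)/(nD+r)+O(1)$. If $\log L=o(b)$, the display in (ii) still holds. Otherwise, we may assume that $(\log L)/b$ is bounded away from zero. Then $d=o(\log L)$, and
\[
\frac{b+n\log L}{nD+r}\ge\min\Big\{\frac br,\frac{\log L}D\Big\}\sim\bar T.
\]

(iv) $T=g_n+w_n$ with $n\ge\beta$. Then $g_n\sim\kappa n$ and $d=o(n)$. For fixed $\theta\in(0,1]$, we have $w_n\ge(\theta\log L-2\log n)/\psi(\theta)$. So eventually $T\ge d+(\theta/\psi(\theta))\log L$. Now let $\theta\to0$.

Cases (i)--(iii) with the terms $u_n$ deleted, together with $b/r\ge d$ for large $b$, show that $\EE T_0\sim d$ without \eqref{eq:chi}. Corollary 1 gives all the assertions.
\end{proof}

\subsection{Proof of Corollary 3}\label{app:fast}

\begin{proof}
The function $(u,v)\mapsto\sup_{0<\theta\le1}(\theta u-v)^+/\psi(\theta)$ on $[0,\infty)^2$ is homogeneous of degree one and $1/D$-Lipschitz in $u$. In $v$ it is convex, nonincreasing and lower semicontinuous, hence continuous. It is thus uniformly continuous on $[0,1]^2$. With $x_n=\log n/\log L$, we obtain
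\[
w_n=(\omega(x_n)+o(1))\log L\quad\text{uniformly in }n.
\]
Let $\bar g_n=n^{-1}\sum_{i\le n}g_i$. Since $t_n$ is a weighted average of $\beta/r$ and $\bar g_n+u_n/D$,
\begin{equation}\label{eq:sandwich}
\min\Big\{\frac br,\ \min_{1\le n\le L}(\bar g_n+w_n)\Big\}\le T\le\min_{\beta\le n\le L}(g_n+w_n).
\end{equation}
The term $b/r$ is immaterial because $\log L=o(b)$. By Corollary 1-(b), it remains to evaluate $\EE T$.

(a) The index $n=\lfloor L^\zeta\rfloor$ eventually exceeds $\beta$ and has $\EE g_n\le1$. Hence $\EE T\le(\omega(\zeta)+o(1))\log L$. For small $\delta>0$, let $n'=\lceil L^{\zeta+\delta}\rceil$. The variable $g_{n'}$ dominates a Binomial$(n'-1,L^{-\zeta})$ variable, so $g_{n'}\ge L^\delta/2$ with probability tending to one. On this event, $\bar g_n\ge L^\delta/4$ for $n\ge2n'$. For $n<2n'$, we have $w_n\ge(\omega(\zeta+\delta)-o(1))\log L$. Apply \eqref{eq:sandwich} and let $\delta\to0$, noting that $\omega(\zeta)>0$.

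(b) Both $g_n$ and $\bar g_n$ equal $\gamma^{-1}\log n+O(1)$. The points $x_n$ with $\beta\le n\le L$ become dense in $[0,1]$. So both sides of \eqref{eq:sandwich} have the stated asymptotics.

(c) Here $\psi(\theta)=D\theta(1+\theta)$, so $D\omega(x)=\sup_{0<\theta\le1}\big(\frac1{1+\theta}-\frac x\theta\big)^+$. For $0<x\le1/4$, the supremum is attained at $\theta=\sqrt x/(1-\sqrt x)$, and for $x\ge1/4$ at $\theta=1$. This gives $\omega$. The convex function $x/\gamma+\omega(x)$ is minimized at $\sqrt x=\gamma/(\gamma+D)$ if $\gamma\le D$, and at $x=1/2$ otherwise. The minimum values are $1/(\gamma+D)$ and $1/(2\gamma)$.
\end{proof}

\subsection{Proof of Proposition 3}\label{app:multi}

\begin{proof}
Constants in this proof may depend on $f_0,f_1,\rho,\lambda$. Put $V_k=\sum_\ell(C_{k,\ell}+\log\lambda)^+$. We compare $M_k$ with $V_k$, and then show that the change moves $V_k$ by much less than its random fluctuations.

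The probability $P(\mathbf n)$ is $\rho\lambda^{n_k-1}$ times $k$ factors from $\{1-\rho,1-\lambda,1\}$. The weight in \eqref{eq:M} is therefore $\lambda^{n_k}e^{O(k)}$, and the sum has at most $(L+1)^k$ terms. Choosing $\Pi$ and $\mathbf n$ amounts to choosing a nonempty set of sensors and a window length in $\{1,\dots,k\}$ for each. Hence the maximum of $n_k\log\lambda+\sum_s\sum_{i\le n_s}X_{s,\pi_i}$ is at most $V_k$, with equality if $V_k>0$. For some constant $A_3$, it follows that
\begin{equation}\label{eq:MV}
M_k\le V_k+A_3k\log L,\qquad M_k\ge V_k-A_3k\ \text{ on }\{V_k>0\}.
\end{equation}

Fix $\epsilon\in(0,1)$ and let $J=\lfloor(1-\epsilon)b/r\rfloor$. Under $\PP_\infty$, $C_{k,\ell}$ has the $\PP_0$-law of $\max_{0\le s\le k}S_s$, so $V_k$ increases stochastically with $k$. By \eqref{eq:ville}, each summand of $V_J$ has third moment at most $6$ and vanishes with probability at least $1-\lambda$. Since $\PP_0(X>0)>0$, it exceeds $1$ with probability bounded away from zero for large $J$. Its variance is thus bounded below. By the Berry-Esseen theorem, the distribution function of the standardized $V_J$ is uniformly within $O(L^{-1/2})$ of the normal one. Consequently,
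\begin{equation}\label{eq:anti}
\sup_x\PP_\infty(x\le V_J\le x+y)\le A_4(y+1)/\sqrt L,\qquad y\ge0.
\end{equation}

Write $\nu=\nu_{\min}(\beta')$. By \eqref{eq:pfa}, $\PP_\infty(M_J\ge\beta')\le\PP_\infty(\nu\le J)\le\alpha e^{rJ}\le\alpha^\epsilon$. Use \eqref{eq:MV}, and bound $\PP_\infty(V_J=0)$ by \eqref{eq:anti}, to obtain
\[
\PP_\infty(V_J\ge\beta'+A_3J)\le\alpha^\epsilon+A_4/\sqrt L.
\]
Let $\Delta=b^{9/4}+A_3J\log L$. Applying \eqref{eq:anti} again and using $L\ge b^7$,
\begin{equation}\label{eq:small}
\PP_\infty(V_J\ge\beta'-\Delta)\le\alpha^\epsilon+O(\Delta/\sqrt L)=o(1/b).
\end{equation}

Now let the change occur, and let $\mathcal A$ be the set of sensors affected by time $J$. The number of sensors newly affected in one step has mean at most $1/(1-\lambda)$, so $\EE|\mathcal A|=O(b)$. As $X^+$ is integrable under both densities, $R=\sum_{\ell\in\mathcal A}\sum_{s\le J}X_{s,\ell}^+$ has mean $O(b^2)$. Hence $\PP(R>b^{9/4})\to0$.

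For $k\le J$, we have $V_k\le R+V_k'$, where $V_k'$ is the part of $V_k$ from sensors outside $\mathcal A$. Given $\Gamma$ and $g$, the variable $V_k'$ is stochastically dominated by the $\PP_\infty$-law of $V_J$. By \eqref{eq:MV}, \eqref{eq:small} and a union bound,
\[
\PP(\nu\le J)\le\PP(R>b^{9/4})+J\,\PP_\infty(V_J\ge\beta'-\Delta)\to0.
\]
The delay is therefore at least $J\,\PP(\nu>J)-\EE\Gamma=(1-\epsilon-o(1))b/r$. Since $\epsilon$ is arbitrary, the proposition follows.
\end{proof}

\end{document}
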